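# Abduction with Penalization by Successive Improvements: Oracle Bounds for Search with Bounded-Depth Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

Perri, Scarcello and Leone showed that an optimal solution to a problem of abduction with penalization can be computed with polynomially many oracle calls, by a binary search on its cost. We ask whether this remains true for a search that works by improvements only, and never sets a cost bound below the cost of the best solution found so far.

We study the question in an oracle model. A randomized procedure knows the $n$ hypotheses and their penalties, and reaches the logic program only through calls. To each call it may add a non-recursive program with negation and strong constraints. The oracle chooses which solution to return.

Suppose that the added programs have size $n^c$, for a fixed $c\ge5$. For every fixed depth of at least two, we prove that the optimal expected number of calls is $n^{\Theta(\log n/\log\log n)}$. Polynomially many calls suffice if and only if the depth is $\Omega(\log n/\log\log n)$. The upper bound allows arbitrary real penalties. The lower bound is unconditional, and uses exponentially large positive programs with explicit penalties of $O(\log^2 n)$ bits. If subexponentially secure pseudorandom generators exist, it extends to polynomial-size programs with unstratified negation, even for procedures that read the program and run in time $2^n$.

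## 1 Introduction

Abduction looks for hypotheses that explain some observations with the help of a theory. There are usually many explanations, and one way to choose among them is to give each hypothesis a penalty and minimize the total. Perri, Scarcello and Leone (2005) developed this idea for logic programs under the stable model semantics.

Their paper shows two ways of approaching an optimal explanation. The proof of their Theorem 5.7 finds the optimal cost by binary search, with polynomially many calls to an NP oracle. The system of their Section 6.1 can print a sequence of ever cheaper solutions, which ends with an optimal one. No bound is given on the length of this sequence.

The simplest way to produce such a sequence is to keep asking for a solution cheaper than the best one known. This may take exponentially many steps, but the search can be steered. One can randomize the branching, restart, or fix some hypotheses and search over the others. More generally, one can add rules and constraints that describe where the next solution should lie.

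In this paper we determine how much such steering can achieve when the solver is a black box. We call the added program a *filter*, and we call a procedure *improving* if its cost bounds never fall below the best cost found. An unrestricted filter can add up the penalties and carry out the binary search itself. We therefore consider non-recursive filters, and measure their size and their depth. Depth one means strong constraints on the hypotheses, with no auxiliary atoms.

Figure 1 gives the worst-case expected number of calls of the best randomized improving procedure, for $n$ hypotheses. An entry containing $\Theta$ stands for an algorithm together with a lower bound.

| Filters allowed | Number of calls |
|---|---|
| Size $n^5$, fixed depth $D\ge2$ | $n^{\Theta(\log n/\log\log n)}$ |
| Size $n^5$, depth $2\le D\le \log n/(40\log\log n)$ | $n^{\Theta(\log n/(D\log\log n))}$ |
| Size $n^5$, depth $\Omega(\log n/\log\log n)$ | $n^{O(1)}$ |
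| Any strong constraints on at most $k$ hypotheses each, $\log^{3/2}n\le k\le n^{1/21}$ | $n^{\Theta(\log n/\log k)}$ |

*Figure 1. Oracle complexity of improving search.*

Thus filters of fixed depth bring the number of calls down to quasi-polynomial, and no further. On the instances of our lower bound, binary search needs only $O(\log^2n)$ calls.

The contributions are as follows.

- We give an improving algorithm that branches on short random parities. Its number of calls is bounded independently of the penalties, so they may be real numbers.
- We prove a lower bound for all randomized improving procedures in the oracle model. It matches the algorithm, up to a constant factor in the exponent, in the ranges of Figure 1.
- Under a cryptographic assumption, we extend the lower bound to polynomial-size programs that a time-bounded procedure may read.

Section 2 recalls the abductive framework, and Section 3 defines the model. Section 4 contains the bounds. Section 5 discusses earlier work, and Section 6 states what remains open.

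## 2 Preliminaries on Abduction with Penalization

All programs are ground. A program consists of rules

$$a \leftarrow b_1,\dots,b_k,\ \mathit{not}\ b_{k+1},\dots,\mathit{not}\ b_m$$

and of *strong constraints*, which are rules without a head. We use the stable model semantics (Gelfond and Lifschitz 1988). A program is *positive* if it has no negation, and *non-recursive* if no atom depends on itself.

Following Perri et al. (2005), a *problem of abduction with penalization* (PAP) is a tuple $\mathcal P=\langle H,P,O,\gamma\rangle$. Here $H$ is a finite set of atoms, called hypotheses, and $P$ is a program with no hypothesis in a rule head. The observations $O$ are literals, and $\gamma$ gives each hypothesis a non-negative real penalty.

A set $S\subseteq H$ is an *admissible solution* if $P\cup\mathit{facts}(S)$ has a stable model in which all observations are true. Its *cost* is $\mathit{sum}_\gamma(S)=\sum_{h\in S}\gamma(h)$. An admissible solution of least cost is *optimal*.

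Throughout, $n=|H|$ is sufficiently large, and $\log$ denotes the logarithm to base two.

## 3 A Model of Improving Search

We first describe what may be added to a call, and then which calls may be made.

**Definition 3.1 (Filter).** A *filter* is a non-recursive program $Q$, possibly with negation and strong constraints. Its atoms are hypotheses or fresh atoms that do not occur in $\mathcal P$, and only fresh atoms occur in its heads. It *accepts* $S\subseteq H$ if $Q\cup\mathit{facts}(S)$ has a stable model.

The *size* of $Q$ is the number of its rules and constraints plus the number of occurrences of atoms. Hypotheses have height $0$. The height of a fresh atom is one plus the largest height in the bodies of its rules. The *depth* of $Q$ is one plus the largest height of its atoms. Empty maxima are $0$. ∎

The admissible solutions of $\langle H,P\cup Q,O,\gamma\rangle$ are exactly the admissible solutions of $\mathcal P$ that $Q$ accepts.

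**Example 3.2.** The constraints $\leftarrow h_1$ and $\leftarrow \mathit{not}\ h_2$ form a filter of depth one that excludes $h_1$ and requires $h_2$. Branching and neighbourhood search use filters of this kind. The filter

$$d\leftarrow h_1,\mathit{not}\ h_2.\qquad d\leftarrow h_2,\mathit{not}\ h_1.\qquad \leftarrow d,h_3.\qquad \leftarrow \mathit{not}\ d,\mathit{not}\ h_3.$$

has depth two, and accepts the sets containing an odd number of $h_1,h_2,h_3$. More generally, take a fixed program with variables and without recursive predicates, together with polynomially many facts. Its ground instantiation has polynomial size and bounded depth.

**Definition 3.3 (Improving Procedure).** A *call* is a pair $(Q,c)$, where $Q$ is a filter and $c\in\mathbb R\cup\{\infty\}$. An admissible solution *qualifies* if $Q$ accepts it and its cost is less than $c$. The oracle returns a qualifying solution of its own choice, or answers *no* if there is none.

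The *incumbent* is a cheapest solution returned so far. Before any solution has been returned, its cost is taken to be $\infty$.

An *improving $(D,s)$-procedure* chooses its next call, or stops, as a function of $H$, $\gamma$, random bits and the previous answers. Its filters have depth at most $D$ and size at most $s$. Each of its bounds $c$ is at least the cost of the incumbent. ∎

Let $C(n,D,s)$ be the best worst-case expected number of calls among the improving $(D,s)$-procedures that always stop with an optimal incumbent, whenever a solution exists. The bounds depend on $D$ and $s$ through the quantity

$$\Lambda=(\log s)^D .$$

The definition places no limit on the computation between calls. It also lets the procedure impose any branching heuristic on the hypotheses. Indeed, by keeping the old bound and adding one-literal constraints in turn, it obtains the first qualifying solution in its preferred branching order with at most $n$ further calls.

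## 4 Computational Complexity

We recall a result on circuits, prove the upper and the lower bound, and then combine them.

### 4.1 Preliminaries on Random Restrictions

A *restriction* $\rho$ sets some hypotheses to true or false and leaves the others *free*. A set $S$ *agrees* with $\rho$ if it contains all hypotheses set to true and none set to false. The restriction $\rho\sigma$ is obtained by applying $\sigma$ to the free hypotheses of $\rho$.

A *$p$-random restriction* treats the hypotheses independently. It leaves each one free with probability $p$, and otherwise gives it a uniformly random value.

We use the following form of Håstad's switching lemma. The cited papers prove sharper versions.

**Proposition 4.1** (Håstad 2014; Rossman 2019; Harsha et al. 2023). *There is a constant $c_0\ge1$ with the following property. Let $\phi$ be computed from literals by a circuit of unbounded fan-in AND and OR gates, of depth at most $d$ and size at most $z$, where $z\ge2$. Let $\sigma$ be $p$-random. For every integer $t\ge1$, the probability that $\phi$ restricted by $\sigma$ has decision-tree depth at least $t$ is at most $\bigl(p\,(c_0\log z)^d\bigr)^t$.*

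A fresh atom of a filter is a disjunction of conjunctions of literals of smaller height, and its negation is the dual expression. The constraints form a conjunction of clauses. Hence acceptance by a filter of depth $D$ and size $s$ is computed by a circuit of depth at most $2D$, with at most $5s$ gates and wires.

### 4.2 The Upper Bound

Identify sets of hypotheses with vectors over $\mathbb F_2$. For $\alpha\subseteq H$ and $\beta\in\{0,1\}$, the *equation* $[\alpha=\beta]$ says that $|S\cap\alpha|\equiv\beta \pmod 2$. Its *length* is $|\alpha|$.

For a set $E$ of equations, let $\mathit{Live}(E)$ be the set of admissible solutions that satisfy $E$ and are cheaper than the incumbent. This set can only shrink during a run. To *ask* $E$ is to make a call whose filter expresses $E$ and whose bound is the cost of the incumbent.

Fix an integer $k\ge8\ln(4n)$, and put

$$g=\frac{k}{4\ln(4n)}\ge2,\qquad \psi(m)=\max\{2\ln(4n),\ m/g\}.$$

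For $Y\subseteq H$ with $|Y|=m\ge1$, let $\eta=\min\{1/2,\,k/(4m)\}$, so that $\psi(m)=\ln(4n)/\eta$. Form $\alpha\subseteq Y$ by including each element independently with probability $\eta$. Let $\mathcal D_Y$ be the distribution of $\alpha$ conditioned on $1\le|\alpha|\le k$.

The first lemma is a biased version of an observation of Odlyzko (1988).

**Lemma 1.** *If a subspace $V\subseteq\mathbb F_2^Y$ has codimension at least $\psi(m)$, then $V$ has probability at most $1/n$ under $\mathcal D_Y$.*

*Proof.* Before conditioning, $\Pr[\alpha=\emptyset]\le1/2$, and $\Pr[|\alpha|>k]\le1/4$ by Markov's inequality. So conditioning multiplies probabilities by at most $4$.

Let $d$ be the codimension of $V$, and choose $d$ coordinates whose unit vectors are independent modulo $V$. Given the other coordinates of $\alpha$, at most one setting of these $d$ puts $\alpha$ in $V$. As $\eta\le1/2$, that setting has probability at most $(1-\eta)^d\le e^{-\eta d}\le1/(4n)$. ∎

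The algorithm is shown in Figure 2. It clears one side of a random equation, finds parities that have become constant as a result, and continues in a smaller dimension.

> **Input:** Equations $E$, and a set $Y\subseteq H$ on which any two members of $\mathit{Live}(E)$ differ.
> **Effect:** $\mathit{Live}(E)$ becomes empty.
>
> **Procedure** $\mathrm{Improve}(E,Y)$
>
> 1. If $Y=\emptyset$, ask $E$ and return.
> 2. Draw $\alpha$ from $\mathcal D_Y$ and a uniform bit $\beta$. Choose $h\in\alpha$, and run $\mathrm{Improve}(E\cup\{[\alpha=\beta]\},\,Y\setminus\{h\})$.
> 3. Let $V$ be the span of $\alpha$. Repeat $n^3$ times: draw $\alpha'$ from $\mathcal D_Y$, ask both $E\cup\{[\alpha'=0]\}$ and $E\cup\{[\alpha'=1]\}$, and, if either answer is *no*, replace $V$ by the span of $V$ and $\alpha'$.
> 4. Choose $Y'\subseteq Y$ whose unit vectors form a basis of $\mathbb F_2^Y/V$, and run $\mathrm{Improve}(E,Y')$.

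*Figure 2. Branch and bound on short random parities.*

**Lemma 2.** *$\mathrm{Improve}(\emptyset,H)$ always stops, and its last incumbent is optimal if a solution exists. Each call uses at most $n$ equations, of length at most $k$. The expected number of calls is $n^{O(1+\log n/\log g)}$.*

*Proof.* (*Correctness*). We use induction on $|Y|$. If $Y=\emptyset$, there is at most one live solution, and Step 1 makes it the incumbent.

In Step 2, the new equation determines $h$ from $Y\setminus\{h\}$, so the input condition holds for the recursive run. After that run, the parity $\alpha$ is constant on $\mathit{Live}(E)$. So is every parity added in Step 3, and hence every member of $V$.

Since $V$ and the unit vectors of $Y'$ span $\mathbb F_2^Y$, two live solutions that agree on $Y'$ agree on $Y$. Also $|Y'|<|Y|$, because $\alpha\ne\emptyset$. Thus Step 4 empties $\mathit{Live}(E)$. The invariant $|E|+|Y|\le n$ bounds the number of equations.

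(*Number of calls*). Let $N(m)$ be the supremum of the expected number of calls over all problems, oracles, incumbents and valid inputs with $|Y|\le m$. We have $N(0)=1$ and $N(m)\le2N(m-1)+2n^3$, so

$$N(m)\le 3n^3\,2^m. \tag{1}$$

Consider a run with $|Y|=m\ge1$. For each pair $(\alpha',\beta')$, let $c(\alpha',\beta')$ be the least cost in $\mathit{Live}(E\cup\{[\alpha'=\beta']\})$ at the start of the run, or $\infty$ if that set is empty. For the pair $(\alpha,\beta)$ drawn in Step 2, let $U$ be the probability that an independent pair satisfies $c(\alpha',\beta')\ge c(\alpha,\beta)$.

We have $\Pr[U<2/n]\le2/n$. Indeed, if there are pairs with $U<2/n$, take one with the least value of $c$. All the others are counted in its value of $U$.

After Step 2 the incumbent costs at most $c(\alpha,\beta)$. Hence no pair counted in $U$ has a live solution left.

Suppose that $U\ge2/n$. Then each trial of Step 3 receives an answer *no* with probability at least $2/n$. By Lemma 1, it enlarges $V$ with probability at least $1/n$, as long as $V$ has codimension at least $\psi(m)$. Divide the trials into $n$ groups of $n^2$. The probability that some group starts with codimension at least $\psi(m)$ and fails to enlarge $V$ is at most $ne^{-n}\le1/n$.

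It follows that $|Y'|<\psi(m)$ with probability at least $1-3/n$. Therefore

$$N(m)\le(1+3/n)\,N(m-1)+2n^3+N(\lfloor\psi(m)\rfloor).$$

Both $N$ and $\psi$ are non-decreasing, and $(1+3/n)^n\le e^3$. Unrolling the first term gives

$$N(m)\le100\,n^4\,N(\lfloor\psi(m)\rfloor)\qquad(m\le n).$$

Starting from $m=n$, the argument is at most $2\ln(4n)$ after $\lceil\log n/\log g\rceil$ applications of this inequality. At that point (1) gives a polynomial bound. ∎

**Theorem 4.2.** *If $s\ge n^5$ and $\Lambda\ge\log^{3/2}n$, then $C(n,D,s)\le n^{O(1+\log n/\log\Lambda)}$. The condition on $\Lambda$ holds automatically when $D\ge2$.*

*Proof.* Put $t=\lfloor(\log s)/2\rfloor$ and $k=t^D$. A parity of at most $k$ hypotheses is computed by a tree of parity gates with fan-in at most $t$, at most $D$ levels and at most $n$ gates.

As in Example 3.2, represent each gate below the root by a fresh atom, with one rule for each odd setting of its inputs. At the root, use one strong constraint for each forbidden setting. A set of $n$ equations becomes a filter of depth at most $D$ and size at most $n^2(t+2)2^t\le s$.

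For large $n$ we have $k\ge\Lambda^{0.9}$ and $4\ln(4n)\le\Lambda^{0.7}$. Thus $g\ge\Lambda^{0.2}\ge2$, and Lemma 2 applies. ∎

### 4.3 The Lower Bound

One penalty function serves for all hard instances on $n$ hypotheses. Put $\ell=\lceil\log^2n\rceil$ and $M=2^\ell$, and divide $H$ into classes $H_0,\dots,H_\ell$ whose sizes differ by at most one. Define

$$\gamma_n(h)=\begin{cases}M+2^j&\text{if }h\in H_j\text{ and }j<\ell,\\ M&\text{if }h\in H_\ell.\end{cases}$$

Let $W$ be the sum of all penalties, and let $T=\lfloor W/2\rfloor$. The *reluctant oracle* returns a most expensive qualifying solution, breaking ties by a fixed order.

**Theorem 4.3.** *Let $s\ge n$ and $\Lambda\le n^{1/20}$, and put*

$$r=\left\lfloor\frac{\log n}{12\log\Lambda}\right\rfloor .$$

*For every improving $(D,s)$-procedure there is a solvable PAP $\langle H,P,\{\mathit{ok}\},\gamma_n\rangle$ on which, with probability at least $1/2$, none of the first $n^{r/11}$ calls to the reluctant oracle returns an optimal solution. The program $P$ is positive, non-recursive and free of constraints, but may have exponential size.*

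We place the solutions in subcubes attached to the leaves of a random tree. At each node, the children that lead to better solutions are much rarer than the others. A filter with a noticeable chance of meeting a better child must therefore meet many children of the current quality. By the switching lemma, it accepts a large subcube inside one of them, and the argument repeats down to a leaf. So the oracle always has a solution to offer that is only slightly better than the last.

We use the following parameters:

$$b=\lfloor n^{1/10}\rfloor,\qquad q=\lceil n^{1/10}\rceil,\qquad X=rbq,\qquad K=s^3,\qquad L=b^r .$$

Let $\lambda=(c_0\log(5s))^{2D}$, and let $p$ be the power of two with $1/(4\lambda)<p\le1/(2\lambda)$. For large $n$ we have $8\lambda\le\Lambda^3$ and $1\le r\le\log n$. Consequently

$$(p/2)^r\ge n^{-1/4},\qquad X\le n^{1/4},\qquad \log K\le3n^{1/20},\qquad n^{r/11}+1\le L\le M. \tag{2}$$

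In the rest of this subsection, $\sigma$ is a $p$-random restriction, and every filter has depth at most $D$ and size at most $s$. All asymptotic estimates are uniform in $D$ and $s$.

The first step is to make the required costs available inside small subcubes. Let $\mu(\rho)$ be the average cost of the sets that agree with $\rho$. Call $\rho$ *$i$-balanced* if

- every class has at least $f_i=(p/2)^i\lfloor n/(\ell+1)\rfloor$ free hypotheses, and
- $|\mu(\rho)-W/2|\le i\,n^{2/3}M$.

The empty restriction is $0$-balanced. By (2), $f_i\ge n^{0.7}$ for all $i\le r$.

**Lemma 3.**

*(a) If $\rho$ is $i$-balanced and $i<r$, then $\rho\sigma$ is $(i+1)$-balanced with probability at least $1-2^{-X-2}$.*

*(b) Let $\rho$ be $r$-balanced, and let $\tau$ extend $\rho$ by setting at most $X$ more hypotheses. For every integer $a$ with $0\le a<L$, some set that agrees with $\tau$ has cost $T-a$.*

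*Proof.* (*Part a*). In each class, the number of hypotheses that stay free is binomial with mean at least $2f_{i+1}$. By Chernoff's bound, it is below $f_{i+1}$ with probability at most $\exp(-n^{0.7}/4)$.

The difference $\mu(\rho\sigma)-\mu(\rho)$ is a sum of at most $n$ independent terms, each with mean zero and absolute value at most $M$. By Hoeffding's bound, it exceeds $n^{2/3}M$ in absolute value with probability at most $2\exp(-n^{1/3}/2)$. Since $X\le n^{1/4}$, these probabilities sum to at most $2^{-X-2}$.

(*Part b*). Let $S$ consist of the hypotheses that $\tau$ sets to true, together with half of the free hypotheses of each class, rounded down. Its cost is within $(\ell+1)M$ of $\mu(\tau)$, and $\mu(\tau)$ is within $XM$ of $\mu(\rho)$.

A member of $H_j$ with $j<\ell$ has penalty $2^j$ modulo $M$. By adding at most one further free hypothesis from each such class, we make the cost congruent to $T-a$ modulo $M$.

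The cost now differs from $T-a$ by $uM$, for an integer $u$ with

$$|u|\le rn^{2/3}+X+3\ell+3\le n^{0.7}/4 .$$

At least $n^{0.7}/4$ free members of $H_\ell$ lie in $S$, and at least as many lie outside it. Removing or adding $|u|$ of them gives cost $T-a$. ∎

We next isolate the use of the depth bound. A filter $Q$ *meets* $\rho$ if it accepts some set that agrees with $\rho$. Put

$$\pi(Q,\rho)=\Pr_\sigma[\,Q\text{ meets }\rho\sigma\,].$$

Say that $Q$ is *$x$-open* at $\rho$ if $\rho$ has an extension $\tau$, setting at most $x$ more hypotheses, such that $Q$ accepts every set that agrees with $\tau$.

**Lemma 4.** *Let $x\ge0$ be an integer.*

*(a) If $Q$ is $x$-open at $\rho$, then $\pi(Q,\rho)\ge2^{-x}$.*

*(b) If $\pi(Q,\rho)\ge2^{-x}$, then $Q$ is $x$-open at $\rho\sigma$ with probability at least $2^{-x-1}$.*

*Proof.* (*Part a*). Draw $\sigma$, and then a uniform set that agrees with $\rho\sigma$. This is a uniform set that agrees with $\rho$, so $Q$ accepts it with probability at least $2^{-x}$. Whenever that happens, $Q$ meets $\rho\sigma$.

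(*Part b*). Apply Proposition 4.1 to the circuit of $Q$ restricted by $\rho$. Since $p\lambda\le1/2$, its decision-tree depth under $\sigma$ exceeds $x$ with probability at most $2^{-x-1}$. So with probability at least $2^{-x-1}$, the filter meets $\rho\sigma$ and has there a decision tree of depth at most $x$. An accepting path of this tree gives $\tau$. ∎

We now construct the instance. For $0\le i<r$ and $0\le j<b$, put

$$x(i,j)=q\,(ib+b-j).$$

These numbers are at most $X$. They decrease by $q$ when $j$ increases by one, and $x(i+1,j')>x(i,j)$ for all $j$ and $j'$.

Take a rooted tree with all leaves at depth $r$. A node of depth $i<r$ has $K\,2^{x(i,j)}$ children of *type* $j$, for each $j<b$. By (2), a node can be named with $n^{1/3}$ bits.

Give each node $w$ other than the root an independent $p$-random restriction $\sigma_w$. Let $\rho_{\mathrm{root}}$ be empty, and let $\rho_w=\rho_v\sigma_w$ when $w$ is a child of $v$. A node $v$ of depth $i$ is *balanced* if $\rho_v$ is $i$-balanced. It is *kept* if it and all its ancestors are balanced.

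Write an integer $a$ with $0\le a<L$ in base $b$ as $a_0\dots a_{r-1}$, with $a_0$ most significant. A node of depth $i$ *follows* $a$ if the types along its path from the root are $a_0,\dots,a_{i-1}$. Define

$$B_a=\{S:\ S\text{ has cost }T-a\text{ and agrees with }\rho_w\text{ for a kept leaf }w\text{ that follows }a\},$$

$$A_a=\{S:\ S\text{ has cost greater than }T\}\cup B_0\cup\dots\cup B_a .$$

Every penalty is at least $M\ge L$, so a proper superset of a member of $B_a$ costs more than $T$. Hence $A_{L-1}$ is closed under supersets. Let $P$ have the rule $\mathit{ok}\leftarrow h_1,\dots,h_m$ for each set $\{h_1,\dots,h_m\}\in A_{L-1}$. The admissible solutions of $\langle H,P,\{\mathit{ok}\},\gamma_n\rangle$ are then exactly the members of $A_{L-1}$.

Call the tree *regular* if the following hold for every filter $Q$, every node $v$ of depth $i<r$, and every type $j$.

- **(R1)** If $v$ is balanced and $\pi(Q,\rho_v)\ge2^{-x(i,j)}$, then $v$ has a balanced child $w$ of type $j$ such that $Q$ is $x(i,j)$-open at $\rho_w$.
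- **(R2)** If $\pi(Q,\rho_v)<2^{-x(i,j)}$, then $Q$ meets $\rho_w$ for at most $6K$ children $w$ of $v$ of type $j$.

**Lemma 5.** *The tree is regular with probability $1-o(1)$.*

*Proof.* Fix $Q$, $v$ and $j$, write $x=x(i,j)$, and condition on $\rho_v$. The restrictions of the $K2^x$ children of type $j$ are then independent.

In the case of (R1), Lemmas 3(a) and 4(b) show that each child is suitable with probability at least $2^{-x-1}-2^{-X-2}\ge2^{-x-2}$. The probability that none is suitable is at most $e^{-K/4}$.

In the case of (R2), the number of children met is binomial with mean less than $K$. It reaches $6K$ with probability at most $(e/6)^{6K}\le e^{-K/4}$.

Up to renaming of fresh atoms, a filter is described by $O(s\log s)\le s^2$ bits. There are at most $2^n$ pairs $(v,j)$. The total probability of failure is at most $2^{s^2+n}e^{-s^3/4}=o(1)$. ∎

**Lemma 6.** *Suppose that the tree is regular. Let $v$ be a kept node of depth $i<r$ that follows $a$. If $\pi(Q,\rho_v)\ge2^{-x(i,a_i)}$, then $Q$ accepts a member of $B_a$.*

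*Proof.* By (R1), $v$ has a kept child $w$ that follows $a$, such that $Q$ is $x(i,a_i)$-open at $\rho_w$. If $w$ is not a leaf, Lemma 4(a) gives

$$\pi(Q,\rho_w)\ge2^{-x(i,a_i)}\ge2^{-x(i+1,a_{i+1})},$$

and we repeat the step from $w$. We arrive at a kept leaf that follows $a$ and at which $Q$ is $X$-open. Lemma 3(b) then supplies an accepted set of cost $T-a$ that agrees with this leaf. ∎

Applying Lemma 6 to the root and the empty filter shows that, in a regular tree, every $B_a$ is nonempty. In particular, the optimal cost is $T-L+1$.

It remains to control the filters to which Lemma 6 does not apply. Fix $Q$ and $a$. An inner node $v$ is *exposed* if it follows $a$ and every node $u$ on the path from the root to $v$, including $v$, satisfies

$$Q\text{ meets }\rho_u\qquad\text{and}\qquad\pi(Q,\rho_u)<2^{-x(i,a_i)},$$

where $i$ is the depth of $u$. We say that $Q$ *leaks at $a$* if an exposed node of some depth $i$ has a child $w$ of type greater than $a_i$ such that $Q$ meets $\rho_w$.

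Let $\mathcal F_a$ be the collection of all $\sigma_w$ such that $w$ follows some integer at most $a$. It determines the sets $A_0,\dots,A_a$.

**Lemma 7.**

*(a) Suppose that the tree is regular and $Q$ does not leak at $a$. If $Q$ accepts a member of $B_{a'}$ for some $a'>a$, then it accepts a member of $B_a$.*

*(b) Let the filter $Q$ be chosen as a function of $\mathcal F_a$. The probability that the tree is regular and $Q$ leaks at $a$ is at most $(6K)^r\,bK\,2^{-q}$.*

*Proof.* (*Part a*). Take a kept leaf that follows $a'$ and is met by $Q$. All nodes on its path are kept and are met by $Q$. Let $v$ be the last of them that follows $a$, and let $i$ be its depth. Since $a'>a$, the next node on the path has type greater than $a_i$.

If $Q$ accepted no member of $B_a$, then Lemma 6, applied to $v$ and its ancestors, would show that $v$ is exposed. So $Q$ would leak at $a$.

(*Part b*). Condition on $\mathcal F_a$. This fixes $Q$, the exposed nodes and their restrictions. In a regular tree, (R2) allows each exposed node at most $6K$ exposed children. We may therefore assume that there are at most $(6K)^r$ exposed nodes, which is a condition on $\mathcal F_a$ alone.

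Let $v$ be an exposed node of depth $i$. A child $w$ of type $j>a_i$ follows no integer at most $a$, so $\sigma_w$ is independent of $\mathcal F_a$. The expected number of such children met by $Q$ is

$$\sum_{j>a_i}K\,2^{x(i,j)}\,\pi(Q,\rho_v)\le bK\,2^{-q}.$$

Summing over the exposed nodes proves the claim. ∎

*Proof of Theorem 4.3.* Fix the random bits of the procedure, and number its calls $0,1,2,\dots$. We compare the real run with an auxiliary run of at most $L-1$ calls. In the auxiliary run, call $a$ is answered by the reluctant oracle as if the admissible solutions were the members of $A_a$.

Let $(Q_a,c_a)$ be call $a$ of the auxiliary run. It depends only on the earlier answers, so it is a function of $\mathcal F_a$. The solutions returned earlier cost at least $T-a+1$, so $c_a>T-a$.

By Lemmas 5 and 7(b), the probability that the tree is not regular, or that some $Q_a$ leaks at $a$, is at most

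$$o(1)+L\,(6K)^r\,bK\,2^{-q}\le o(1)+(6bK)^{r+1}2^{-q}.$$

This is $o(1)$, because $(r+1)\log(6bK)=O(n^{1/20}\log n)$ and $q\ge n^{1/10}$.

Suppose that neither event occurs. We show by induction that the two runs agree. Assume that they agree before call $a$, so that both make the call $(Q_a,c_a)$. There are two cases.

- If $Q_a$ accepts no member of any $B_{a'}$ with $a'>a$, then the same solutions qualify in both runs.
- Otherwise $Q_a$ accepts a member of $B_a$, by Lemma 7(a). That member qualifies in both runs, and costs more than every member of a later $B_{a'}$.

In both cases the reluctant oracle gives the same answer in the two runs.

Hence the first $L-1$ calls of the real run return only solutions of cost at least $T-L+2$, and none of these is optimal. For each choice of the random bits, this holds with probability $1-o(1)$ over the tree. By averaging, some tree makes it hold with probability at least $1/2$ over the random bits. Finally, $L-1\ge n^{r/11}$ by (2). ∎

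### 4.4 Consequences

The two bounds together give the entries of Figure 1.

**Theorem 4.4.** *Fix an integer $c\ge5$.*

*(a) If $2\le D\le\log n/(40\log\log n)$, then $C(n,D,n^c)=n^{\Theta(\log n/(D\log\log n))}$.*

*(b) For a depth $D=D(n)$, the function $C(n,D,n^c)$ is polynomially bounded if and only if $D=\Omega(\log n/\log\log n)$.*

*(c) Let $\log^{3/2}n\le k\le n^{1/21}$, and let the filters be arbitrary sets of strong constraints with at most $k$ hypothesis literals each. Then the optimal expected number of calls is $n^{\Theta(\log n/\log k)}$.*

*Proof.* Whenever Theorem 4.3 applies, it gives $C(n,D,s)\ge n^{r/11}/2=n^{\Omega(\log n/\log\Lambda)}$.

For $s=n^c$ we have $\log\Lambda=\Theta(D\log\log n)$. In the range of (a) we also have $\Lambda\le n^{1/20}$, so both theorems apply.

For (b), if $D=\Omega(\log n/\log\log n)$, then $\Lambda\ge n^{\Omega(1)}$ and Theorem 4.2 gives a polynomial bound. Otherwise $\log n/\log\Lambda$ tends to infinity along a subsequence, and Theorem 4.3 rules out a polynomial bound.

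For (c), an equation of length at most $k$ is a set of constraints of the permitted form. Lemma 2 applies with $g\ge k^{1/4}$. Conversely, once repetitions are removed, a permitted filter has depth one and size at most $s=(k+1)(2n+1)^k$. Then $\Lambda=\log s\le n^{1/20}$ and $\log\Lambda=\Theta(\log k)$, so Theorem 4.3 applies. ∎

The programs of Theorem 4.3 are large, and they are hidden from the procedure. Both restrictions can be lifted under a standard assumption.

A *subexponentially secure generator* is a polynomial-time function $G$ from $\kappa$ bits to $3\kappa$ bits with the following property. For some $\varepsilon>0$ and all large $\kappa$, no circuit of size $2^{\kappa^\varepsilon}$ distinguishes the output of $G$ on a uniform seed from a uniform string with advantage above $2^{-\kappa^\varepsilon}$.

**Theorem 4.5.** *Assume that a subexponentially secure generator exists, and let $D$, $s$ and $r$ be as in Theorem 4.3. Consider an improving $(D,s)$-procedure that may also read $P$ and $O$, and is implemented by a randomized machine running for at most $2^n$ steps. For all large $n$, there is a solvable PAP with $n$ hypotheses and size $n^{O(1)}$ on which, with probability at least $1/2$, none of the first $n^{r/11}$ calls to the reluctant oracle returns an optimal solution. Its program uses unstratified negation.*

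The proof is in Appendix A. It relies on the fact that a call returns a set of hypotheses, and not the whole stable model.

## 5 Related Work

The complexity of abduction with penalties was analyzed for classical theories by Eiter and Gottlob (1995), and for logic programs by Perri et al. (2005). Their upper bounds allow arbitrary NP queries, as does Krentel's (1988) study of the number of queries needed for optimization. Algorithms for optimal stable models are compared by Alviano et al. (2020), and neighbourhood search on top of an answer set solver is studied by Eiter et al. (2022).

The closest predecessors of our algorithm are the random-facet methods of Kalai (1992) and Matoušek, Sharir and Welzl (1996), and Gärtner's (1995) algorithm for abstract optimization problems. In our terms they use one-literal constraints, and they lead to $e^{O(\sqrt n)}$ calls. The ranking argument in Lemma 2 comes from this line of work. We apply it to short parities, where a small fraction of constant parities already forces a large drop in dimension.

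Random parities as a means of isolating solutions are due to Valiant and Vazirani (1986). With parities of unrestricted length one can sample solutions almost uniformly (see Jerrum et al. 1986), and a linear expected number of uniform improvements reaches the optimum. Short parities have been studied for counting by Gomes et al. (2007), and for isolation by Calabro et al. (2008).

On the side of lower bounds, Gärtner (1995) treats deterministic algorithms, and Matoušek (1994) treats one particular randomized algorithm. A recent preprint (arXiv:2612.37748) proves a randomized $n^{\Omega(\log n)}$ bound for finding the sink of an acyclic unique sink orientation, where a query inspects one vertex. A call in our model searches any region described by a shallow circuit, and the objective is linear and known. We are not aware of an earlier superpolynomial bound for such queries. The device of revealing one level of a random instance per query is familiar from convex optimization (Nemirovski 1994).

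Two other oracle models admit polynomial bounds. Schulz, Weismantel and Ziegler (1995) reduce optimization to improvement when the objective may be changed between calls. Cohen-Addad et al. (2025) consider a known feasible set whose weights can only be compared.

## 6 Conclusion

In the oracle model, the polynomial bound of Perri et al. does not carry over to improving search with polynomial-size filters of fixed depth. For size $n^c$ with $c\ge5$ and any fixed depth of at least two, the correct number of calls is $n^{\Theta(\log n/\log\log n)}$. A polynomial bound returns at depth $\Theta(\log n/\log\log n)$, which is also the depth that polynomial-size circuits need for parity (Håstad 1986).

These bounds count calls. They do not bound the running time of DLV or any other solver, and they do not cover an oracle that promises a uniformly random solution.

One gap remains for depth one and polynomial size. For size $n^7$, Theorem 4.3 gives $n^{\Omega(\log n/\log\log n)}$ calls, while Lemma 2 with $k=\lceil8\ln(4n)\rceil$ gives $n^{O(\log n)}$. We also do not know whether constraints with two literals are enough for a quasi-polynomial bound.

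## References

Alviano, M., Dodaro, C., Marques-Silva, J. and Ricca, F. 2020. Optimum stable model search: algorithms and implementation. *Journal of Logic and Computation* 30.

Calabro, C., Impagliazzo, R., Kabanets, V. and Paturi, R. 2008. The complexity of Unique $k$-SAT: an isolation lemma for $k$-CNFs. *Journal of Computer and System Sciences* 74.

Cohen-Addad, V. et al. 2025. Combinatorial optimization using comparison oracles. arXiv:2511.15142.

Eiter, T. et al. 2022. Large-neighbourhood search for optimisation in answer-set solving. *Proc. AAAI*.

Eiter, T. and Gottlob, G. 1995. The complexity of logic-based abduction. *Journal of the ACM* 42.

*Finding the sink of an acyclic unique sink orientation takes superpolynomial time.* 2026. arXiv:2612.37748.

Gärtner, B. 1995. A subexponential algorithm for abstract optimization problems. *SIAM Journal on Computing* 24.

Gelfond, M. and Lifschitz, V. 1988. The stable model semantics for logic programming. *Proc. ICLP/SLP*.

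Goldreich, O., Goldwasser, S. and Micali, S. 1986. How to construct random functions. *Journal of the ACM* 33.

Gomes, C., Hoffmann, J., Sabharwal, A. and Selman, B. 2007. Short XORs for model counting: from theory to practice. *Proc. SAT*.

Harsha, P., Molli, T. and Shankar, A. 2023. Criticality of AC⁰-formulae. *Proc. CCC*.

Håstad, J. 1986. Almost optimal lower bounds for small depth circuits. *Proc. STOC*.

Håstad, J. 2014. On the correlation of parity and small-depth circuits. *SIAM Journal on Computing* 43.

Jerrum, M., Valiant, L. and Vazirani, V. 1986. Random generation of combinatorial structures from a uniform distribution. *Theoretical Computer Science* 43.

Kalai, G. 1992. A subexponential randomized simplex algorithm. *Proc. STOC*.

Krentel, M. 1988. The complexity of optimization problems. *Journal of Computer and System Sciences* 36.

Matoušek, J. 1994. Lower bounds for a subexponential optimization algorithm. *Random Structures and Algorithms* 5.

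Matoušek, J., Sharir, M. and Welzl, E. 1996. A subexponential bound for linear programming. *Algorithmica* 16.

Naor, M. 1991. Bit commitment using pseudorandomness. *Journal of Cryptology* 4.

Nemirovski, A. 1994. On parallel complexity of nonsmooth convex optimization. *Journal of Complexity* 10.

Odlyzko, A. 1988. On subspaces spanned by random selections of ±1 vectors. *Journal of Combinatorial Theory, Series A* 47.

Perri, S., Scarcello, F. and Leone, N. 2005. Abductive logic programs with penalization: semantics, complexity and implementation. *Theory and Practice of Logic Programming* 5. arXiv:cs/0310047.

Razborov, A. and Rudich, S. 1997. Natural proofs. *Journal of Computer and System Sciences* 55.

Rossman, B. 2019. Criticality of regular formulas. *Proc. CCC*.

Schulz, A., Weismantel, R. and Ziegler, G. 1995. 0/1-integer programming: optimization and augmentation are equivalent. *Proc. ESA*.

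Valiant, L. and Vazirani, V. 1986. NP is as easy as detecting unique solutions. *Theoretical Computer Science* 47.

## Appendix A. Proof of Theorem 4.5

We generate the tree from a short key by the construction of Goldreich et al. (1986), analyzed on whole truth tables as by Razborov and Rudich (1997). The program contains only a commitment to the key, of the kind introduced by Naor (1991).

(*The tree*). A node of the tree in Section 4.3 has a name of $n^{1/3}$ bits. Since $p$ is a power of two, each $\sigma_w$ is generated by $n(1+\log(1/p))$ uniform bits. We can therefore read all the restrictions from a table of $2^n$ bits, at positions computable in polynomial time.

Put $\kappa=\lceil n^{2/\varepsilon}\rceil$, and let $G_0$ and $G_1$ be the first and second blocks of $\kappa$ output bits of $G$. For a key $z\in\{0,1\}^\kappa$, let the table $F_z$ have at position $u_1\dots u_n$ the first bit of $G_{u_n}(\cdots G_{u_1}(z)\cdots)$.

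(*The commitment*). At most $2^{2\kappa}$ strings have the form $G(e)\oplus G(e')$. Fix a string $R\in\{0,1\}^{3\kappa}$ that is not of this form. Given seeds $e_1,\dots,e_\kappa$, put

$$y_i=G(e_i)\oplus z_iR,\qquad y=(y_1,\dots,y_\kappa).$$

By the choice of $R$, the string $y$ determines $z$.

(*The program*). For any string $y$ of this length, the program $P_y$ guesses a key $z$, seeds $e_1,\dots,e_\kappa$ and the name of a leaf $w$. Each bit $u$ is guessed by the rules $u\leftarrow\mathit{not}\ \bar u$ and $\bar u\leftarrow\mathit{not}\ u$.

The program derives $\mathit{ok}$ if the set $S$ of assumed hypotheses costs more than $T$. It also derives $\mathit{ok}$ if all of the following hold:

- the guessed key and seeds produce $y$;
- the leaf $w$ is kept in the tree read from $F_z$;
- $S$ agrees with $\rho_w$ and has cost $T-a$, where $a$ is the integer that $w$ follows.

These conditions involve only one path of the tree, and can be checked by a circuit of polynomial size. Writing its gates as rules gives a program of size $n^{O(1)}$. If $y$ was formed from the key $z$, the admissible solutions for $P_y$ and the observation $\mathit{ok}$ are exactly the members of $A_{L-1}$ for the tree read from $F_z$.

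(*The test*). Consider the following test on a pair $(y,F)$, where $F$ is any table. Run the procedure on the text of $\langle H,P_y,\{\mathit{ok}\},\gamma_n\rangle$. Answer its calls as the reluctant oracle would for the tree read from $F$, and stop the run if it makes an illegal call or exceeds its time limit. Accept if one of the first $n^{r/11}$ calls returns a solution that is optimal for that tree.

Calls can be answered by enumerating all subsets of $H$. So the test is a randomized circuit of size $2^{O(n)}$.

If $y$ and $F$ are independent and uniform, then $y$ only gives the procedure additional random bits. By the proof of Theorem 4.3, the test accepts with probability $o(1)$.

Now let $(y,F_z)$ be formed from a uniform key and uniform seeds. Replace the strings $G(e_i)$ by uniform strings, one at a time. After these $\kappa$ steps, $y$ is uniform and independent of $z$. Next, replace the outputs of the $2^n-1$ applications of $G$ that define $F_z$ by uniform strings, one at a time, starting from the root. This makes the table uniform.

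Two consecutive distributions differ in one application of $G$ to a uniform seed that is used nowhere else. The remaining computation has size $2^{O(n)}\le2^{\kappa^\varepsilon}$. The probability of acceptance therefore changes in total by at most $(\kappa+2^n)\,2^{-n^2}=o(1)$.

Thus the test accepts $(y,F_z)$ with probability $o(1)$. On such a pair it reproduces the real run of the procedure on $P_y$. By averaging, some choice of key and seeds gives the required PAP. ∎
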